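\documentclass[11pt,a4paper,leqno]{article}
\usepackage{amsmath,amsthm,amssymb}
\usepackage{enumerate}
\usepackage{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{remark}{Remark}

\newcommand{\PP}{\mathcal{P}}
\newcommand{\FF}{\mathcal{F}}
\newcommand{\CC}{\mathcal{C}}
\newcommand{\UU}{\mathcal{U}}
\newcommand{\vb}{\overline{v}}

\title{Inheritance of Convexity and Superadditivity\\ for the Gusfield Restricted Game}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The Gusfield correspondence splits each coalition of a weighted graph along the largest set of edges that realizes its strength. Grabisch and Skoda introduced the associated restricted game and studied inheritance of convexity on cycle-free graphs, where the game reduces to the $\PP_{\min}$-restricted game. We treat connected graphs with arbitrary positive weights. We describe all such graphs with inheritance of convexity restricted to connected coalitions, and all such graphs containing a cycle with inheritance of classical convexity. For connected graphs with rational weights, both properties can be decided in polynomial time. In contrast, deciding inheritance of superadditivity is coNP-complete, even on complete graphs.
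\end{abstract}

\section{Introduction}

A cooperative game $(N,v)$ attaches a worth $v(A)$ to every coalition $A$ of a finite set $N$ of players, with $v(\emptyset)=0$. When the players communicate through a network, a coalition may be unable to act as one body. This is modelled by a correspondence $\PP$ that splits each coalition $A$ into a partition $\PP(A)$, and by the restricted game
\begin{equation}
\vb(A)=\sum_{B\in\PP(A)}v(B).
\end{equation}
A property is \emph{inherited} if $\vb$ has it whenever $v$ has it. Convexity matters most, since it places the Shapley value in the core. For the partition $\PP_M$ into connected components, which gives the game $v^M$ of \citet{My}, \citet{NB} proved that convexity is inherited exactly on cycle-complete graphs.

For a weighted graph $G=(N,E,w)$, \citet{GS} proposed that a coalition should break where it is cheapest to break. Let $E(A)$ be the set of edges inside $A$, and let $k(F)$ be the number of new components created by deleting $F\subseteq E(A)$ from $(A,E(A))$. The \emph{strength} of $A$ \citep{Gu,Cu} is
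\begin{equation}\label{eq:strength}
\sigma(A)=\min\left\{\frac{w(F)}{k(F)} : F\subseteq E(A),\ k(F)>0\right\}.
\end{equation}
There is a unique largest optimal set $\Sigma(A)$. The \emph{Gusfield correspondence} $\PP_G$ maps $A$ to the set of components of $(A,E(A)\setminus\Sigma(A))$. The main result of \citet{GS} characterizes the cycle-free graphs on which $\PP_G$ inherits $\FF$-convexity, that is, convexity restricted to connected coalitions.

On a cycle-free graph, $\Sigma(A)$ is just the set of lightest edges of $A$. Deleting the lightest edges makes sense on any graph and defines a simpler correspondence $\PP_{\min}$, on which later work concentrated. \citet{S19,S20a} characterized and recognized inheritance of $\FF$-convexity for $\PP_{\min}$. \citet{S17b} did the same for classical convexity, and \citet{S20b} studied a componentwise variant. On graphs with cycles, however, $\PP_{\min}$ and $\PP_G$ differ, because the strength depends on sums of weights and not only on their order. The criterion of \citet{S17a} applies to every correspondence, but it ranges over exponentially many coalitions and does not describe the graphs. To our knowledge, neither a description nor a complexity result was available for $\PP_G$ on general graphs.

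We prove three results on $\PP_G$ for connected graphs with positive weights.
\begin{enumerate}
\item $\FF$-convexity is inherited if and only if the graph is built from uniform trees, uniform cycles and graphs satisfying the triangle inequality by an explicit recursive construction (Theorem~\ref{th:F}). This extends the theorem of \citet{GS} from trees to all connected graphs.
\item The graphs that contain a cycle and inherit convexity form three explicit families (Theorem~\ref{th:conv}). Trees are covered by \citet{S17b}, so this completes the characterization for connected graphs.
\item For rational weights, both properties can be decided in polynomial time (Theorem~\ref{th:poly}), whereas inheritance of superadditivity is coNP-complete, even on complete graphs (Theorem~\ref{th:hard}).
\end{enumerate}
The picture is thus quite different from that for $\PP_{\min}$. There, superadditivity is always inherited, and inheritance of convexity allows at most three different weights on a connected graph. For $\PP_G$ the number of weights is unbounded, and superadditivity is the intractable property.

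Section~\ref{sec:prel} collects the tools and determines the graphs on which every coalition falls apart into singletons. Sections~\ref{sec:F} and~\ref{sec:conv} deal with $\FF$-convexity and convexity, and Section~\ref{sec:compl} with complexity.

\section{Preliminary definitions and results}\label{sec:prel}

Throughout, $G=(N,E,w)$ is a simple connected graph with positive weights, and $\PP=\PP_G$. We identify a set of vertices with the subgraph it induces, and write $A+x$ and $A-x$ for $A\cup\{x\}$ and $A\setminus\{x\}$. We put $w_{xy}=0$ if $xy\notin E$, and $w(z,S)=\sum_{x\in S}w_{zx}$. A graph is \emph{uniform} if its edges all have the same weight. A partition is \emph{discrete} if its blocks are singletons, and $\PP(B)_{|A}$ is the restriction of $\PP(B)$ to $A$. If $E(A)=\emptyset$, then $\PP(A)$ is discrete and $\sigma(A)=+\infty$.

Games are zero-normalized, so a superadditive game is nonnegative and nondecreasing. We write $u_X(A)=1$ if $X\subseteq A$, and $u_X(A)=0$ otherwise. A game is \emph{convex} if $v(A\cup B)+v(A\cap B)\geq v(A)+v(B)$ for all $A,B$, and \emph{$\FF$-convex} if this holds whenever $A$, $B$ and $A\cap B$ are nonempty and connected. As in \citet{S19}, inheritance of $\FF$-convexity means that $\vb$ is $\FF$-convex for every superadditive $\FF$-convex game $v$.

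A \emph{square} $(A;i,j)$ consists of a set $A$ and distinct vertices $i,j\notin A$. It is \emph{connected} if $A$, $A+i$ and $A+j$ are nonempty and connected. Put
\[
\Delta f(A;i,j)=f(A+i+j)+f(A)-f(A+i)-f(A+j).
\]
Adding vertices to $A\cap B$ one at a time shows that $f$ is convex (resp.\ $\FF$-convex) if and only if $\Delta f\geq0$ on all squares (resp.\ all connected squares).

The edges of $\Sigma(A)$ are called \emph{weak} in $A$. The \emph{level} of an edge $e$ in $A$ is the maximum of $\sigma(C)$ over connected sets $C$ with $e\subseteq C\subseteq A$. It is nondecreasing in $A$. The \emph{density} of a connected set $A$ with $|A|\geq2$ is $\rho(A)=w(E(A))/(|A|-1)$. The following facts are standard in the theory of principal partitions \citep{Cu,CGHL}.

\begin{lemma}\label{lem:str}
Let $E(A)\neq\emptyset$.
\begin{enumerate}[(1)]
\item The blocks of $\PP(A)$ are the maximal connected sets $C\subseteq A$ with $\sigma(C)>\sigma(A)$. The weak edges are the edges joining different blocks. They are also the edges of minimum level, and this level is $\sigma(A)$.
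\item If $A=A_1\cup A_2$, $|A_1\cap A_2|\leq1$ and $E(A)=E(A_1)\cup E(A_2)$, then $\sigma(A)=\min(\sigma(A_1),\sigma(A_2))$, and each edge of $A_l$ has the same level in $A_l$ and in $A$. In particular the level of a bridge is its weight.
\item If $A$ is connected, $\PP(A)$ is discrete if and only if $\rho(C)\leq\rho(A)$ for all connected $C\subseteq A$ with $|C|\geq2$. In that case $\sigma(A)=\rho(A)$.
\item Let $S$ be connected, $z\notin S$ and $t=w(z,S)>0$. Then $\sigma(S+z)\geq\min(\sigma(S),t)$. Moreover $\PP(S+z)=\{S,\{z\}\}$ if and only if $t<\sigma(S)$, and then $\sigma(S+z)=t$.
\end{enumerate}
\end{lemma}

\begin{proof}
Let $s=\sigma(A)$ and $\varphi(F)=w(F)-s\operatorname{rk}(F)$ for $F\subseteq E(A)$, where $\operatorname{rk}$ is the rank in the cycle matroid. The function $\varphi$ is supermodular. Its maximizers are $E(A)$ and the complements of the optimal sets in~\eqref{eq:strength}. So there is a smallest maximizer $F_0=E(A)\setminus\Sigma(A)$. As the weights are positive, $F_0$ is the union of the sets $E(B)$, $B\in\PP(A)$.

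(1) We have $\sigma(C)>s$ exactly when $\varphi(F)<\varphi(E(C))$ for all $F\subsetneq E(C)$. The blocks have this property by minimality of $F_0$. Conversely, supermodularity gives $\varphi(F_0\cap E(C))\geq\varphi(E(C))$, so the property forces $E(C)\subseteq F_0$. Finally, every component of $A$ has strength at least $s$.

(2) This follows from the additivity of the rank over $E(A_1)$ and $E(A_2)$, applied to $A$ and to its connected subsets.

(3) If $F_0=\emptyset$, then $s=\rho(A)$ and $\varphi(E(C))\leq0$ for all $C$. Conversely, the density condition gives $w(F)\leq\rho(A)\operatorname{rk}(F)$ for all $F$, so $E(A)$ is optimal in~\eqref{eq:strength}.

(4) Suppose that deleting $F$ leaves $k+1$ components of $S+z$. If $\{z\}$ is one of them, $w(F)\geq t+(k-1)\sigma(S)$. Otherwise $w(F)\geq k\sigma(S)$. The rest follows from $\sigma(S+z)\leq t$ and (1).
\end{proof}

Part (2) of the next lemma is a special case of a lemma of \citet{GS}.

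\begin{lemma}\label{lem:game}
Let $v$ be superadditive and $\FF$-convex.
\begin{enumerate}[(1)]
\item If at most one component of $A$ is adjacent to both $i$ and $j$, then $\Delta v^M(A;i,j)\geq0$.
\item If $S$ and $S+j$ are connected and $\PP(S)=\PP(S+j)_{|S}$, then $v(S+j)-\vb(S+j)\geq v(S)-\vb(S)$.
\item Let $X\not\subseteq A$, and let $g$ be nonnegative and nondecreasing on those of the sets $A+i$, $A+j$, $A+i+j$ that contain $X$. Then $\Delta(u_Xg)(A;i,j)\geq0$. In particular, $u_Xg$ is convex if $g$ is convex, nonnegative and nondecreasing.
\end{enumerate}
\end{lemma}

\begin{proof}
(1) Let $I$ be the component of $i$ in $A+i$, and $J$ that of $j$ in $A+j$. If $I\cup J$ is disconnected, $\Delta v^M=0$. Otherwise $\Delta v^M=v(I\cup J)+v(I\cap J)-v(I)-v(J)$, where $I\cap J$ is connected or empty.

(2) Let $B$ be the block of $j$ in $\PP(S+j)$. Then $B-j$ is connected or empty, and $\vb(S+j)-\vb(S)=v(B)-v(B-j)\leq v(S+j)-v(S)$.

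(3) At most one of $A+i$ and $A+j$ contains $X$.
\end{proof}

A connected graph is \emph{flat} if $\PP(A)$ is discrete for every connected subset $A$. It is \emph{metric} if $w_{xy}\leq w_{xz}+w_{zy}$ for all distinct vertices $x,y,z$, adjacent or not. In a metric graph, two non-adjacent vertices have the same weight to every other vertex. Thus the graph is complete multipartite, and each of its subsets is connected or independent. A \emph{pan} is a chordless cycle together with a vertex that has exactly one neighbor on it.

\begin{proposition}\label{prop:flat}
A connected graph is flat if and only if it is a uniform tree, a uniform cycle, or metric. A flat graph has no induced pan.
\end{proposition}

\begin{proof}
By Lemma~\ref{lem:str}(3), flatness means that $\rho$ is nondecreasing on connected sets. Equivalently, $w(y,A)\geq\rho(A)$ whenever $A$ is connected, $|A|\geq2$, and $y\notin A$ is adjacent to $A$. This holds in uniform trees and cycles. It holds in metric graphs because
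\begin{equation}\label{eq:pairs}
(|A|-1)\bigl(\rho(A)-w(y,A)\bigr)=\sum_{\{a,b\}\subseteq A}(w_{ab}-w_{ya}-w_{yb}).
\end{equation}

Conversely, consider a flat graph. Taking $|A|=2$ shows that connected triples satisfy the triangle inequality. So the two edges of an induced path on three vertices have equal weights. In an induced pan, the density of the cycle would therefore exceed the weight of the pendant edge, which is impossible. If the graph is complete multipartite, every triple is connected or independent, and the graph is metric. A connected graph without an induced four-vertex pan is complete multipartite or triangle-free \citep{Ol}. So we may assume that the graph is triangle-free, hence uniform.

Suppose it is neither a tree nor a cycle. A shortest cycle, of length $g$, is adjacent to an outside vertex, which has at least two neighbors on it. Hence $g\leq g/2+2$ and $g=4$. Take a maximal induced complete bipartite subgraph with both sides of size at least two. An outside vertex adjacent to one side has no neighbor in the other side, and it is adjacent to the whole first side as there is no induced pan. This contradicts maximality, so the graph is complete bipartite.
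\end{proof}

It follows that $\PP(A)$ is discrete for every subset $A$ of a flat graph, connected or not, and that a flat graph containing a cycle is $2$-connected.

\section{Inheritance of $\FF$-convexity}\label{sec:F}

\subsection{Cones and grafted trees}

A \emph{cone} is a pair $(K,z)$ where $K$ is connected, $|K|\geq2$, $z\notin K$ and $0<w(z,K)<\sigma(K)$. Thus $\PP(K+z)=\{K,\{z\}\}$. We also call the graph $K+z$ a cone. We write $t_a=w_{za}$, $t(S)=w(z,S)$, and $Z$ for the set of neighbors of $z$ in $K$. The family of connected sets $S\subseteq K$ with $|S|\geq2$ and $S\cap Z\neq\emptyset$ is denoted by $\CC$. Primed symbols refer to a cone $(K',z')$.

A \emph{grafted tree} is the union of a uniform tree $T$, with at least one edge and weight $s$, and of pairwise disjoint connected graphs $K_a$, indexed by some of the leaves $a$ of $T$ (possibly none), such that
\[
K_a\cap T=\{a\},\qquad |K_a|\geq2,\qquad \sigma(K_a)>s.
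\]
The vertices of $T$ in no $K_a$ are \emph{free}. If $z_a$ is the neighbor of $a$ in $T$, then $(K_a,z_a)$ is a cone, called a \emph{graft}. A grafted tree has strength $s$, and its weak edges are the edges of $T$.

We now define \emph{good} cones recursively, each with a \emph{key} $R\subseteq K$. A cone is good if $t_a=t_b$ for all non-adjacent $a,b\in Z$, and it has one of the following types.

\begin{description}
\item[Type 1.] $K$ is a grafted tree whose grafts are good and have empty keys. The vertices of $Z$ are free. Either $|Z|\leq2$, or any two vertices of $Z$ are at most two edges apart in $T$. The key is $R=\emptyset$.

\item[Type 2.] $K$ is a uniform cycle of weight $s$ and length at least $5$. Either $Z$ is a clique and $t(K)<s$, with $R=\emptyset$, or $Z=\{a\}$ and $t_a=s$, with $R=K-a$.

\item[Type 3.] $K$ is metric and contains a cycle, and $R=\{x\in K: K-x+z\text{ is flat}\}$. We have $t(S)<\rho(S)$ for all $S\in\CC$ containing $R$. If $R=\emptyset$, then $Z$ is a clique.

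\item[Type 4.] $K=K'+z'$, where $(K',z')$ is a good cone with $|Z'|\geq2$, and $Z=\{z'\}$. The weight $\tau=t_{z'}$ satisfies $\tau\leq t'_a$ for all $a\in Z'$. One of the following holds, and in each case $R'\subseteq R$.
\begin{enumerate}[(a)]
\item $t'_a>\tau$ for all $a\in Z'$, and $Z'$ is a clique. Here $R=\emptyset$.
\item Exactly one $c\in Z'$ has $t'_c>\tau$, and no path of $K'-c$ joins two vertices of $Z'$. Here $R=\{c\}$.
\item $Z'=\{a,b\}$, $t'_a=t'_b=\tau$, and $K'$ has exactly one induced path from $a$ to $b$. Here $R$ is the vertex set of this path.
\end{enumerate}
\end{description}

The four types exclude each other, and the weak edges of $K$ determine its decomposition, so the key is well defined. For type 3 we shall use the following observation.
\begin{equation}\label{eq:star}
\parbox{0.86\textwidth}{If $r\in R$, then either $K-r+z$ is metric, or $K-r$ is a star on at least three vertices in which $z$ has a single neighbor, a leaf.}
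\end{equation}
Indeed, $K-r$ is connected and complete multipartite, so it has no induced path on four vertices. If $K-r+z$ is not metric, Proposition~\ref{prop:flat} therefore makes it a uniform tree. Then $K-r$ is a star, and $K-r+z$ is not, since uniform stars are metric.

The next proposition explains the key: it is the set of players whose presence allows $z$ to hold the others together.

\begin{proposition}\label{prop:good}
Let $(K,z)$ be a good cone with key $R$. Let $A\subseteq K+z$ be connected and contain $z$, and put $S=A-z$.
\begin{enumerate}[(1)]
\item $\{z\}$ is a block of $\PP(A)$. The other blocks are those of $\PP_M(S)$ if $R\subseteq S$, and those of $\PP(S)$ otherwise. In the latter case $A$ is flat, unless the type is 4.
\item If $C\subseteq K$ is connected, meets $Z$ and contains $R$, then $\PP(C)=\PP(K)_{|C}$.
\item If $R\subseteq S$ and $i,j\in K\setminus S$ are distinct, at most one component of $S$ is adjacent to both $i$ and $j$.
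\item If $R\neq\emptyset$, some member of $\CC$ does not contain $R$.
\item Suppose that the type is not 4, that $|A|\geq2$, and that $\tau\leq t_a$ for all $a\in Z$. Then $\sigma(A)\geq\tau$, with equality if and only if all edges of $A$ at $z$ are bridges of $A$ of weight $\tau$.
\end{enumerate}
\end{proposition}

\begin{proof}
We use induction on $|K|$. Note that every component of $S$ meets $Z$. For (4), take $K-x$ with $x\in R$ in types 2 and 3, and $\{z',a\}$ with $t'_a=\tau$ in type 4. We may assume $S\neq\emptyset$.

\emph{Type 1.} A set $C\in\CC$ contains an edge of $T$, and each nonempty set $C\cap K_a$ is connected and contains $a$. As the graft has an empty key, induction gives $\sigma(C\cap K_a)>s$. Hence $\sigma(C)=s>t(C)$, and (2) holds. This also proves (1) when $S$ is connected.

Suppose that $S$ is disconnected. Then each component contains exactly one vertex of $Z$. This is clear if $|Z|\leq2$. Otherwise $Z$ lies in the closed neighborhood of a vertex $c$ of $T$. Then $c\notin S$, and $c$ separates its neighbors in $T$. So the edges of $A$ at $z$ are bridges. They have a common weight, smaller than $s$, because their other ends are non-adjacent. All other edges have level at least $s$, which proves (1).

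If (3) failed, some cycle of $K$ would meet two components of $S$. This cycle lies in some $K_a$. Both components contain a free vertex, so both contain $a$, a contradiction.

\emph{Types 2 and 3.} Here (2) holds because $K$ is flat. If $x\in R\setminus S$, then $A$ lies in the flat graph $K-x+z$. Now let $R\subseteq S$. It suffices to show that $S$ is connected, since then $t(S)<\sigma(S)$ by definition. This is clear if $Z$ is a clique. Otherwise the type is 3 and there is some $r\in R$. If $S$ is disconnected, it is an independent subset of $Z$ containing $r$ and some other vertex $r'$. Then $r$ and $r'$ have the same weight to every other vertex of $K+z$. By~\eqref{eq:star}, either $K+z$ is metric, or $K$ is obtained from a star by duplicating a leaf. The first is impossible for a cone, and the second because $K$ contains a cycle.

\emph{Proof of (5).} By (1), $\sigma(A)$ is the level of each edge at $z$. This settles the case where these edges are all bridges. Otherwise, let $C$ be a shortest path in $S$ between two distinct vertices of $Z$, say $a$ and $b$. Then $C+z$ is a chordless cycle. By (1), either $\sigma(C+z)=t_a+t_b$, or $C+z$ is flat. In the second case it is a triangle or a uniform cycle, so $\sigma(C+z)=\rho(C+z)>\min(t_a,t_b)$. In both cases the level of $za$ in $A$ exceeds $\tau$.

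\emph{Type 4.} The set $S$ is connected and contains $z'$, which gives (3). We may assume $|S|\geq2$. In each of the cases (a), (b), (c), statement (5) for $(K',z')$ shows that $\sigma(S)>\tau$ if $R\subseteq S$, and $\sigma(S)=\tau$ otherwise. Now (1) follows from Lemma~\ref{lem:str}.

For (2), we have $R'\subseteq C$, so the blocks of $\PP(C)$ are $\{z'\}$ and the components of $C-z'$. Each component meets $Z'$, and there is at most one. Indeed, in (a) the set $Z'$ is a clique, in (b) the vertex $c$ is adjacent to every other $a\in Z'$ since $t'_c\neq t'_a$, and in (c) the path $R$ joins $a$ to $b$.
\end{proof}

\subsection{Necessary conditions}

Write $x\sim_Ay$ if $x$ and $y$ lie in one block of $\PP(A)$. We call a graph \emph{admissible} if the following conditions, which go back to \citet{GS}, hold for all connected sets $A$ and $B$.
\begin{itemize}
\item[(M)] If $A\subseteq B$ and $x\sim_Ay$, then $x\sim_By$.
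\item[(I)] If $A\cap B$ is connected, $x\sim_Ay$ and $x\sim_By$, then $x\sim_{A\cap B}y$.
\end{itemize}
For $x\neq y$, the game $\overline{u_{\{x,y\}}}$ is the indicator of $x\sim_Ay$. If all these games are $\FF$-convex, the graph is admissible. Indeed, (I) is immediate, and (M) follows by applying $\FF$-convexity to $A$ and an edge leaving $A$. Admissibility passes to connected induced subgraphs. By (M), an edge that is weak in a connected set is weak in every connected subset containing it, and a connected set with a discrete partition is flat.

\begin{lemma}\label{lem:top}
Let $G$ be admissible.
\begin{enumerate}[(1)]
\item For every set $K$ there is at most one vertex $z$ such that $(K,z)$ is a cone.
\item $G$ is flat, a cone, or a grafted tree.
\end{enumerate}
\end{lemma}

\begin{proof}
(1) Given two such vertices, (I) would make $K$ a block of $\PP(K)$. But $\PP(K)$ has at least two blocks.

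(2) Suppose that $G$ is not flat, and let $K$ be any block of $\PP(N)$ with $|K|\geq2$. If $z\notin K$ is adjacent to $K$, then $\sigma(K+z)\leq\sigma(N)<\sigma(K)$. By Lemma~\ref{lem:str}(4), $(K,z)$ is a cone. So $K$ has a unique outside neighbor $z_K$.

If some $z_K$ lies in a block $K'$ with $|K'|\geq2$, then $N=K\cup K'$ and a single edge joins these two blocks. So $G$ is a grafted tree. If $N=K+z_K$, then $G$ is a cone.

In the remaining case each $z=z_K$ is a singleton block and has a neighbor $b\notin K$. Let $a\in K$ be adjacent to $z$. The edges $za$ and $zb$ are weak in $\{a,z,b\}$ and in $K+z+b$. Comparing their levels gives $w_{za}=w_{zb}=w(z,K)$, so $a=a_K$ is the only neighbor of $z$ in $K$. Let $T$ consist of the singleton blocks and the vertices $a_K$. It is connected, it is flat by (M), and each $a_K$ has degree one in it. Hence $T$ is a uniform tree, and $G$ is a grafted tree.
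\end{proof}

\begin{proposition}\label{prop:nec}
Every admissible cone is good.
\end{proposition}

\begin{proof}
We use induction on $|K|$. By (M), $\{z\}$ is a block of the partition of every connected set containing $z$. For an induced path $a,z,b$ this gives $t_a=t_b$. Let
\[
\UU=\{S\in\CC: t(S)<\sigma(S)\}.
\]
These are the sets $S\in\CC$ that are blocks of $\PP(S+z)$. We use two facts.
\begin{itemize}
\item[(U1)] If $S\in\UU$, then $\PP(S)=\PP(K)_{|S}$. This follows from (M), and from (I) applied to $S+z$ and $K$.
\item[(U2)] If $S\in\CC\setminus\UU$, at most one vertex $x$ has $S+x\in\UU$. This follows from (I) applied to $S+x+z$ and $S+x'+z$.
\end{itemize}
A flat tree is a grafted tree, and so is a cone $(K',z')$ with $|Z'|=1$. Thus Lemma~\ref{lem:top} leaves three cases for $K$.

\medskip\noindent\textbf{Case 1.} \emph{$K$ is a grafted tree.} If $z$ were adjacent to some $K_a$, both $(K_a,z)$ and $(K_a,z_a)$ would be cones. So the vertices of $Z$ are free. Each $S\in\CC$ contains an edge of $T$, which is a weak bridge of $S$. Hence $\sigma(S)=s>t(K)$, and $\UU=\CC$.

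The grafts are good by induction. Let $C\subseteq K_a$ be connected and contain $a$. By (U1), $C$ is a block of $\PP(C\cup T)$, so $\sigma(C)>s$. By Proposition~\ref{prop:good}(1) and (4), the graft has an empty key.

Let $a,b,c\in Z$ be distinct, and let $S$ be the path of $T$ from $a$ to $b$. Suppose that $c$ is neither in $S$ nor adjacent to $S$. In $S+z+c$, the weak edges $za$ and $zc$ then have levels $t(S)$ and $t_c=t_a<t(S)$, which is impossible. By symmetry, each of $a,b,c$ is at most one edge from their median in $T$. So the cone has type 1.

\medskip\noindent\textbf{Case 2.} \emph{$K$ is flat and contains a cycle.} If $S\in\CC\setminus\UU$, then $\sigma(S+z)\geq\sigma(S)\geq\sigma(C)$ for all connected $C\subseteq S$ with $|C|\geq2$. So $\PP(S+z)$ is discrete. Thus $S\in\CC$ lies outside $\UU$ exactly when $S+z$ is flat. By (U2), a maximal member of $\CC\setminus\UU$ has only one outside neighbor in $K$. Since $K$ is $2$-connected, it has the form $K-x$. Therefore
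\[
\UU=\{S\in\CC: R\subseteq S\},\quad\text{where } R=\{x\in K:K-x+z\text{ is flat}\}.
\]
Suppose that $R=\emptyset$ and that $a,b\in Z$ are non-adjacent. Take internally disjoint paths $S_1,S_2$ from $a$ to $b$ in $K$. Both lie in $\UU$, so (I) gives $a\sim_{\{a,z,b\}}b$, which is false. Hence $Z$ is a clique if $R=\emptyset$. This proves that the cone has type 3 if $K$ is metric.

Otherwise $K$ is a uniform cycle of weight $s$ and length at least $5$. If $R=\emptyset$, then $Z$ lies in an edge, which belongs to $\UU$, so $t(K)<s$. If $x\in R$, then $K-x+z$ is flat and not metric, so it is uniform. As $t(K)<\sigma(K)<2s$, the vertex $z$ has exactly one neighbor $a$ in $K-x$, and $t_a=s$. Suppose $x\in Z$. Then $t_x<s$, so $x$ is adjacent to $a$. Let $a'$ be the other neighbor of $a$ in $K$, and $S=\{x,a,a'\}$. Since $t(S)>s=\sigma(S)$, the pan $S+z$ is flat, a contradiction. So $Z=\{a\}$, and the cone has type 2.

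\medskip\noindent\textbf{Case 3.} \emph{$K$ is a cone $(K',z')$ with $|Z'|\geq2$.} This cone is good by induction, and is not of type 4. Since $t(K)<\sigma(K)<\sigma(K')$, Lemma~\ref{lem:top}(1) gives $Z=\{z'\}$. Put $\tau=t_{z'}$. For $a\in Z'$, the edge $zz'$ is weak in $\{z,z',a\}$, so $\tau\leq t'_a$. By Proposition~\ref{prop:good}(5), a set $S\in\CC$ lies outside $\UU$ exactly when its edges at $z'$ are all bridges of weight $\tau$. By (U1), if $S\in\UU$ then $S-z'$ is a block of $\PP(S)$, and so is connected.

If $t'_a>\tau$ for all $a\in Z'$, the sets $\{a,z',b\}$ show that $Z'$ is a clique. This is (a). Otherwise choose $a$ with $t'_a=\tau$. By (U2) for $\{z',a\}$, at most one $c\in Z'$ has $t'_c>\tau$.

Suppose that such a $c$ exists. If a path of $K'-c$ joins two vertices of $Z'$, take a shortest one, $C$, and let $b$ be one of its ends. Then $S=C-b+z'$ is not in $\UU$, while $S+b$ and $S+c$ are. This contradicts (U2), so (b) holds.

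Suppose that no such $c$ exists. Let $C$ be a shortest path of $K'$ between two distinct vertices of $Z'$, say $a$ and $b$. If there is a third vertex $c\in Z'$, then $c\notin C$ and $C+c+z'\in\UU$, so $c$ is adjacent to $C$. By symmetry we may assume that it is adjacent to $C-b$. The set $C-b+z'$ then contradicts (U2) as before. So $Z'=\{a,b\}$. The induced path from $a$ to $b$ is unique if $a,b$ are adjacent or if $(K',z')$ has type 1. Otherwise the type is 3, and $a,b$ have two common neighbors in $K'$. This contradicts (U2) for $\{a,z',b\}$. So (c) holds.

Finally, define $R$ as in (a), (b) or (c), and suppose $x\in R'\setminus R$. As $R'\neq\emptyset$ and $|Z'|\geq2$, the cone $(K',z')$ has type 3, so $K-x$ is flat. But $K-x$ contains $R+z'$, so it lies in $\UU$, and $K'-x$ is a block of $\PP(K-x)$. This is a contradiction. Hence $R'\subseteq R$, and the cone has type 4.
\end{proof}

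\subsection{Graphs satisfying inheritance of $\FF$-convexity}

\begin{theorem}\label{th:F}
For a connected graph $G$ with positive weights, the following are equivalent.
\begin{enumerate}[(1)]
\item There is inheritance of $\FF$-convexity for $\PP_G$.
\item $\overline{u_{\{x,y\}}}$ is $\FF$-convex for all distinct $x,y\in N$.
\item $G$ is flat, a good cone, or a grafted tree whose grafts are good.
\end{enumerate}
\end{theorem}

\begin{proof}
Clearly (1) implies (2), and (2) implies (3) by Lemma~\ref{lem:top} and Proposition~\ref{prop:nec}. We prove that (3) implies (1) by induction on $|N|$. Let $v$ be superadditive and $\FF$-convex, and let $(A;i,j)$ be a connected square. If $G$ is flat, then $\vb=0$.

Let $G$ be a good cone $(K,z)$ with key $R$. By Proposition~\ref{prop:good}(1), on connected sets we have $\vb=f+u_{R+z}\,g$, where
\[
f(B)=\vb(B-z),\qquad g(B)=v^M(B-z)-\vb(B-z)\geq0.
\]
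If $R+z\subseteq A$, then $\Delta\vb(A;i,j)=\Delta v^M(A-z;i,j)$. This is nonnegative by Proposition~\ref{prop:good}(3) and Lemma~\ref{lem:game}(1).

Now let $R+z\not\subseteq A$. In types 2 and 3, $f=0$ and $g$ is nondecreasing, so Lemma~\ref{lem:game}(3) applies. Consider types 1 and 4. In type 1 we have $z\notin A$, and in type 4 the vertex $z$ has degree one. Hence either $z\in\{i,j\}$ and $\Delta f=0$, or $(A-z;i,j)$ is a connected square of $K$ and $\Delta f\geq0$ by induction. For the same reason, if $B\in\{A+i,A+j\}$ contains $R+z$, then $B-z$ and $A+i+j-z$ are connected. They meet $Z$ and contain $R$. Proposition~\ref{prop:good}(2) and Lemma~\ref{lem:game}(2) give $g(A+i+j)\geq g(B)$, and Lemma~\ref{lem:game}(3) applies again.

Finally, let $G$ be a grafted tree with good grafts, and put $N_a=K_a+z_a$. For a connected set $B$, each $B\cap N_a$ is connected or empty. We claim that
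\begin{equation}\label{eq:glue}
\vb(B)=\sum_a\vb(B\cap N_a).
\end{equation}
This is clear if $B$ contains no edge of $T$. Otherwise, each $B\cap N_a$ that has an edge contains the bridge $az_a$, which is weak in it by Proposition~\ref{prop:good}(1). So these sets and $B$ all have strength $s$, and~\eqref{eq:glue} follows from Lemma~\ref{lem:str}(2). The term of index $a$ contributes nothing to $\Delta\vb(A;i,j)$ unless $i,j\in N_a$. In that case $A$ meets $N_a$, since only $z_a$ can have neighbors outside $N_a$. Thus $(A\cap N_a;i,j)$ is a connected square of a good cone, and its contribution is nonnegative.
\end{proof}

\section{Inheritance of convexity}\label{sec:conv}

By Theorem~\ref{th:F}, inheritance of convexity implies inheritance of $\FF$-convexity. In that case every cone in $G$ is good and has a key. We first determine how a cone with $|Z|\geq2$ is attached to the rest of the graph.

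\begin{lemma}\label{lem:stem}
Let $G$ be admissible. Let $(K,z)$ be a cone with $|Z|\geq2$ such that $K$ is a component of $G-z$. Then $z$ has at most one neighbor $p\notin K$. If $p$ exists, $(K+z,p)$ is a good cone of type 4.
\end{lemma}

\begin{proof}
Let $a,b\in Z$ be distinct. If $w_{zp}\geq t(K)$, both $(\{z,p\},a)$ and $(\{z,p\},b)$ are cones, contrary to Lemma~\ref{lem:top}(1). So $w_{zp}<t(K)=\sigma(K+z)$, and $(K+z,p)$ is a cone. Apply Lemma~\ref{lem:top}(1) and Proposition~\ref{prop:nec}.
\end{proof}

For a good cone, put $R^*=R\cup Z$ if $|Z|=1$, and $R^*=R$ otherwise.

\begin{theorem}\label{th:conv}
Let $G$ be a connected graph with positive weights that contains a cycle. There is inheritance of convexity for $\PP_G$ if and only if either $G$ is flat, or $G$ satisfies Theorem~\ref{th:F}(3) and has a cone $(K,z)$, with $K$ a component of $G-z$, of one of the following two kinds.
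\begin{itemize}
\item[(A)] $|Z|\geq2$, $G-z$ is a uniform forest, and every edge of $G-z$ has an end adjacent to $z$.
\item[(B)] $K$ is flat and contains a cycle, and, with $L=N\setminus(K+z)$:
\begin{itemize}
\item[(B1)] every set $S$ with $R^*\subseteq S\subseteq K$ and $|S|\geq2$ is connected and meets $Z$;
\item[(B2)] $L$ is independent and, if $L\neq\emptyset$, then $G-Z$ is a uniform forest, of weight $\alpha$ say;
\item[(B3)] if $L\neq\emptyset$ and $\alpha<t_a$ for all $a\in Z$, then $|Z|=1$ or $Z=K$.
\end{itemize}
\end{itemize}
\end{theorem}

\begin{proof}[Proof of necessity]
Suppose that the games $\overline{u_{\{x,y\}}}$ are convex. Then (M) and (I) hold for all sets, connected or not. As \citet{S17b} does for $\PP_{\min}$, we exploit disconnected coalitions. Let $C$ be connected with $|C|\geq2$. We say that $A\supseteq C$ \emph{holds} $C$ if $C$ lies in one block of $\PP(A)$. This happens whenever some edge of $A$ has level less than $\sigma(C)$. By (I), and since $C$ does not hold itself,
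\begin{equation}\label{eq:hold}
\text{if $A$ and $B$ hold $C$, then $E(A\cap B)\neq E(C)$.}
\end{equation}

Suppose that $G$ is not flat, and consider the cones $(K,z)$ that occur in its recursive description. For each of them $K$ is a component of $G-z$. Indeed, $z$ is not adjacent to any $K_a$ in type 1, nor to $K'$ in type 4. Choose a smallest one such that $K+z$ contains a cycle. It has type 2 or 3, or it has type 1 with $|Z|\geq2$.

\medskip\noindent\textbf{Case 1.} \emph{The cone has type 1 and $|Z|\geq2$.} Let $C$ be an edge of $T$ or one of the sets $K_a$, so that $\sigma(C)\geq s>t(K)$. For $b\in Z$, the edge $zb$ has level at most $t(K)$ in $C+z+b$, so this set holds $C$. Two choices of $b$ and~\eqref{eq:hold} show that $C$ meets $Z$. Hence there is no graft, and every edge of $K=T$ meets $Z$.

Let $f$ be an edge of $N\setminus(K+z)$. The vertex $p$ of Lemma~\ref{lem:stem} then exists, and $w_{zp}<t(K)<s$. Let $e$ be an edge of $K$, with an end $a\in Z$. The set $e+z$ holds $e$. By~\eqref{eq:hold}, $e\cup f$ does not hold $e$, so $w(f)\geq s$. Then $f+p+z$ holds $f$. By~\eqref{eq:hold}, $e\cup f$ does not hold $f$, so $w(f)=s$. Finally $f+z+a$ holds $f$, and~\eqref{eq:hold} shows that $f$ has an end adjacent to $z$. This proves (A).

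\medskip\noindent\textbf{Case 2.} \emph{The cone has type 2 or 3.} For $x\in K\setminus R^*$, the set $K-x$ belongs to $\CC$ and contains $R$, so it is a block of $\PP(K-x+z)$. Let $S$ be as in (B1). Intersecting $K+z$ with the sets $K-x+z$ for $x\in K\setminus S$, we see from (I) and (M) that $S$ is a block of $\PP(S+z)$. So $S$ is connected and meets $Z$, which proves (B1).

Suppose that $L$ contains an edge $f$. As $K+z$ holds $K$, the set $K\cup f$ does not, so $w(f)\geq\sigma(K)$. Let $a\in Z$, and let $e$ be a lightest edge of $K$. Since $K$ contains a cycle, $w(e)<\rho(K)=\sigma(K)$. Thus $f\cup e$ and $f+z+a$ both hold $f$, contrary to~\eqref{eq:hold}. So $L$ is independent, and its vertices are adjacent only to $z$.

Let $p\in L$, and let $C\subseteq K\setminus Z$ be connected with $|C|\geq2$. If $\sigma(C)>w_{zp}$, then $C+z+p$ and $K+z$ hold $C$, contrary to~\eqref{eq:hold}. If $\sigma(C)<w_{zp}$, then $C+z+p$ holds $\{z,p\}$. By (M) so does $K+z+p$, which forces $w_{zp}>t(K)$. Then $\{a,z,p\}$ also holds $\{z,p\}$ for $a\in Z$, again contrary to~\eqref{eq:hold}. So $\rho(C)=\sigma(C)=w_{zp}$ for all such $C$, and $K\setminus Z$ is a forest whose edges have weight $w_{zp}$. If $|Z|=1$, this forest has an edge, so $w_{zp}$ does not depend on $p$. If $|Z|\geq2$, then $L=\{p\}$ by Lemma~\ref{lem:stem}. This proves (B2).

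Suppose that (B3) fails. Take distinct $a,b\in Z$ and $x\in K\setminus Z$. The cone $(K+z,p)$ has type 4(a), so $R^*=R=\emptyset$, and $K$ is complete by (B1). By Proposition~\ref{prop:good}(1), $x$ and $z$ share a block in $\{x,a,z,p\}$ and in $\{x,b,z,p\}$. But $x$ is isolated in the intersection, contrary to (I).
\end{proof}

\begin{proof}[Proof of sufficiency]
Let $v$ be convex. If $G$ is flat, then $\vb=0$. For $A\subseteq N$, write $S=A\cap K$, and let $A^\circ$ be the component of $z$ in $A$ when $z\in A$.

\medskip\noindent\textbf{Kind (A).} The cone has type 1 and an empty key. If $z\notin A$, then $\vb(A)=0$. If $z\in A$, all edges of $A$ lie in $A^\circ$, so $\vb(A)=\vb(A^\circ)$. Put $f(A)=u_{\{z\}}(A)\,v^M(S)$. As $K$ is a tree, $f$ is convex by Lemma~\ref{lem:game}(1) and (3). If $N=K+z$, then $\vb=f$.

Otherwise, let $p$ be given by Lemma~\ref{lem:stem}, and let $Q$ be the key of $(K+z,p)$. The set $U=N\setminus(K+z)$ is a star with center $p$, whose edges are heavier than $zp$. Proposition~\ref{prop:good}(1) and Lemma~\ref{lem:str}(2) give
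\[
\vb(A)=u_{\{z,p\}}(A)\,v(A\cap U)+f(A)+u_{Q+z+p}(A)\,g(A),
\]
where $g(A)=v^M(S+z)-v^M(S)$. The first term is convex. If $Q+z+p\subseteq A$, Proposition~\ref{prop:good}(2) for $(K+z,p)$ shows that $C=A^\circ\cap K$ is connected or empty. So $g(A)=v(C+z)-v(C)$, which is nonnegative and nondecreasing on these sets. Lemma~\ref{lem:game}(3) thus settles all squares with $Q+z+p\not\subseteq A$.

On the remaining squares the last two terms add up to $v^M(S+z)$, and we may assume $i,j\in K$. Suppose that two components of $S+z$ are adjacent to both $i$ and $j$. One of them is an isolated vertex $x\notin Z$. Since every edge of $K$ meets $Z$, we have $i,j\in Z\setminus Q$, and $i,x,j$ is an induced path of $K$. Each of the conditions 4(a), 4(b), 4(c) excludes this. So Lemma~\ref{lem:game}(1) applies.

\medskip\noindent\textbf{Kind (B).} The game $h(A)=u_{R^*+z}(A)\,v(S)$ is convex. If $R^*\subseteq S$ and $|S|\geq2$, then $\PP(S+z)=\{S,\{z\}\}$ by (B1). Otherwise $\PP(S+z)$ is discrete, because $|S|\leq1$, or $S+z$ lies in a flat graph $K-x+z$, or $z$ is isolated in $S+z$. It follows that $\vb(A)=h(A)$ if $z\notin A$ or $A\cap L=\emptyset$. If $A$ meets $L$ but not $Z$, then $\vb(A)=0=h(A)$ by (B2) and (B1). It remains to compute $\vb(A)$ when $A$ contains $z$ and meets both $L$ and $Z$.

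Suppose first that $Z=\{a\}$. The bridge $za$ is weak in $S+z$, so $\sigma(S+z)=t_a$, and we apply Lemma~\ref{lem:str}(2). If $\alpha=t_a$, then $\vb=h$. If $\alpha>t_a$, then for all $A$
\[
\vb(A)=h(A)+u_{\{a,z\}}(A)\,v(A\cap(L+z)).
\]
Both games are convex. If $\alpha<t_a$, then $L=\{p\}$ by Lemma~\ref{lem:top}(1), and $(K+z,p)$ is a good cone of type 1 with graft $(K,z)$. So $R=\emptyset$ and $R^*=\{a\}$. By (B1), $S$ is connected, and $\vb(A)=v(S+z)$. In this case put $Q=\{a\}$.

Suppose next that $|Z|\geq2$. Then $L=\{p\}$ by Lemma~\ref{lem:stem}. Let $Q\supseteq R^*$ be the key of $(K+z,p)$. Type 2 would give $R^*=\emptyset$ and violate (B1), so $K$ is metric. If $Q\subseteq S$, then $S$ is connected by (B1), and $\vb(A)=v(S+z)$. If $Q\not\subseteq S$, all edges of $A$ lie in $A^\circ$, because $S$ is connected or independent. Proposition~\ref{prop:good}(1) then gives $\vb(A)=\vb(S+z)=h(A)$.

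In the two cases where $Q$ was defined, a set $A\supseteq Q+z+p$ can miss $Z$ only if $Q=\emptyset$, and then $S=\emptyset$ by (B3). Therefore, for all $A$,
\[
\vb(A)=h(A)+u_{Q+z+p}(A)\bigl(v(S+z)-v(S)\bigr).
\]
On sets containing $Q+z+p$ this equals the convex function $v(S+z)$. All other squares are settled by Lemma~\ref{lem:game}(3).
\end{proof}

\begin{remark}
In both kinds $z$ is a veto player of the restricted game: $\vb(A)=0$ whenever $z\notin A$. The number of different weights is nevertheless unbounded. For example, take a complete metric graph $K$ on at least three vertices, and join $z$ to all of them with $t_a+t_b<w_{ab}$ for all $a\neq b$. This graph is of kind (B), and $\vb(A)=v(A-z)$ whenever $z\in A$.
\end{remark}

\section{Complexity analysis}\label{sec:compl}

The weights are now rational. The strength of a set can be computed in polynomial time \citep{Cu}. So can its partition, which is given by the smallest maximizer of the supermodular function $\varphi$ in the proof of Lemma~\ref{lem:str}. Given a vertex $z$, put $t_x=w_{zx}$ and, for $z\notin S$,
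\[
d_{xy}=w_{xy}-t_x-t_y,\qquad q(S)=\sum_{\{x,y\}\subseteq S}d_{xy}.
\]
By~\eqref{eq:pairs}, a connected set $S$ with $|S|\geq2$ satisfies $t(S)<\rho(S)$ if and only if $q(S)>0$.

\begin{theorem}\label{th:poly}
For connected graphs with positive rational weights, inheritance of $\FF$-convexity and inheritance of convexity for $\PP_G$ can be decided in polynomial time.
\end{theorem}

\begin{proof}
Flatness is tested by Proposition~\ref{prop:flat}. The partition $\PP(N)$ shows whether $G$ is a cone or a grafted tree. For each cone $(K,z)$, the partition $\PP(K)$ and Proposition~\ref{prop:flat} give the only possible type and the smaller cones to be tested. The sets $K$ that arise are nested or disjoint, so there are $O(|N|)$ of them. In 4(c), a shortest path from $a$ to $b$ is the only induced one if and only if each of its inner vertices separates $a$ from $b$. The only other condition that is not immediate is that $q(S)>0$ for all $S\in\CC$ containing $R$, in type 3.

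Suppose that $R=\emptyset$ and $Z$ is a clique. Then it suffices to check $d_{ab}>0$ for the edges $ab$ of $K$ that meet $Z$. Indeed, given $S\in\CC$, let $C=S\cap Z$ if this set has at least two vertices, and otherwise let $C$ be an edge of $S$ meeting $Z$. Then $q(C)>0$, so $t(S)=t(C)<\rho(C)\leq\rho(S)$.

Suppose that $r\in R$. By~\eqref{eq:star}, there is a vertex $c$ such that $d_{xy}\leq0$ for all $x,y\in K\setminus\{r,c\}$: in the star case take the center. A subset of $K$ belongs to $\CC$ exactly when it contains an edge meeting $Z$. Fix such an edge $e$, and fix whether $c\in S$. Minimizing $q(S)$ over $S\supseteq R\cup e$ is then the minimization of a quadratic function of $0$--$1$ variables with nonpositive quadratic coefficients. This is a minimum cut problem \citep{PR}. Hence Theorem~\ref{th:F}(3) can be tested in polynomial time.

For convexity, if $G$ is a tree then $\PP_G=\PP_{\min}$, and \citet{S17b} decides inheritance in time $O(|N|^2)$. Otherwise we test Theorem~\ref{th:conv} for every vertex $z$ and every component $K$ of $G-z$. In type 2, (B1) holds if and only if $R^*=K$. In type 3 the family $\CC$ is closed under taking supersets in $K$, so only the $O(|N|^2)$ minimal sets in (B1) need to be checked.
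\end{proof}

The function $q$ is easy to minimize above because the key controls the signs of the numbers $d_{xy}$. Superadditivity alone gives no such control. We use the theorem of \citet{GS} that superadditivity is inherited if and only if $\PP(A)$ refines $\PP(B)_{|A}$ for all $A\subseteq B\subseteq N$.

\begin{theorem}\label{th:hard}
Deciding inheritance of superadditivity for $\PP_G$ is coNP-complete, even for complete graphs whose weights are positive integers bounded by a polynomial in $|N|$.
\end{theorem}

\begin{proof}
A pair $A\subseteq B$ violating the refinement condition certifies failure, so the problem is in coNP. For hardness, let $H$ be a graph with $m$ vertices and let $2\leq k\leq m$. We construct a graph that inherits superadditivity if and only if $H$ has no clique of size $k$.

Let $K$ consist of the vertices of $H$ and two new vertices $a,b$. For distinct $x,y\in K$, define
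\[
d_{xy}=\begin{cases}
-1&\text{if $xy$ is an edge of $H$},\\
m^2&\text{if $x,y$ are non-adjacent vertices of $H$},\\
\binom k2&\text{if $\{x,y\}=\{a,b\}$},\\
0&\text{otherwise}.
\end{cases}
\]
Put $D=m^2\binom{m+2}{2}$ and $M=2D+1$. Let $G$ be the complete graph on $K+z$ with $t_x=M$ and $w_{xy}=2M+d_{xy}$. For $S\subseteq K$ we have $|q(S)|\leq D$ and, whenever the densities are defined,
\[
\rho(S)=M|S|+\frac{q(S)}{|S|-1},\qquad \rho(S+z)=M|S|+\frac{q(S)}{|S|}.
\]
So $\rho(C)<\rho(C')$ whenever $|C\cap K|<|C'\cap K|$. By Lemma~\ref{lem:str}(3), $K$ is flat. If $q(S)>0$, then $t(S)<\sigma(S)$ and $\PP(S+z)=\{S,\{z\}\}$. If $q(S)\leq0$, then $\PP(S+z)$ is discrete, since either $|S|\leq1$ or $\rho(S)\leq\rho(S+z)$. Hence superadditivity is inherited if and only if the family $\{S\subseteq K:q(S)>0\}$ is closed under taking supersets.

If $H$ has a clique $X$ of size $k$, then $q(\{a,b\})>0$ and $q(X+a+b)=0$, so the family is not closed. If $H$ has no such clique, then $q(S)>0$ exactly when $S$ contains $\{a,b\}$ or two non-adjacent vertices of $H$. This family is closed under taking supersets.
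\end{proof}

\begin{thebibliography}{99}

\bibitem[Catlin et~al.(1992)]{CGHL}
Catlin, P.~A., Grossman, J.~W., Hobbs, A.~M., and Lai, H.-J. (1992). Fractional arboricity, strength, and principal partitions in graphs and matroids. \emph{Discrete Applied Mathematics}, 40:285--302.

\bibitem[Cunningham(1985)]{Cu}
Cunningham, W.~H. (1985). Optimal attack and reinforcement of a network. \emph{Journal of the ACM}, 32:549--561.

\bibitem[Grabisch and Skoda(2012)]{GS}
Grabisch, M. and Skoda, A. (2012). Games induced by the partitioning of a graph. \emph{Annals of Operations Research}, 201:229--249.

\bibitem[Gusfield(1983)]{Gu}
Gusfield, D. (1983). Connectivity and edge-disjoint spanning trees. \emph{Information Processing Letters}, 16:87--89.

\bibitem[Myerson(1977)]{My}
Myerson, R.~B. (1977). Graphs and cooperation in games. \emph{Mathematics of Operations Research}, 2:225--229.

\bibitem[Olariu(1988)]{Ol}
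Olariu, S. (1988). Paw-free graphs. \emph{Information Processing Letters}, 28:53--54.

\bibitem[Picard and Ratliff(1975)]{PR}
Picard, J.-C. and Ratliff, H.~D. (1975). Minimum cuts and related problems. \emph{Networks}, 5:357--370.

\bibitem[Skoda(2017a)]{S17a}
Skoda, A. (2017a). Inheritance of convexity for partition restricted games. \emph{Discrete Optimization}, 25:6--27.

\bibitem[Skoda(2017b)]{S17b}
Skoda, A. (2017b). Inheritance of convexity for the $\PP_{\min}$-restricted game. arXiv:1708.02675.

\bibitem[Skoda(2019)]{S19}
Skoda, A. (2019). Convexity of graph-restricted games induced by minimum partitions. \emph{RAIRO Operations Research}, 53:841--866.

\bibitem[Skoda(2020a)]{S20a}
Skoda, A. (2020a). Complexity of inheritance of $\FF$-convexity for restricted games induced by minimum partitions. \emph{RAIRO Operations Research}, 54:143--161.

\bibitem[Skoda(2020b)]{S20b}
Skoda, A. (2020b). Inheritance of convexity for the $\tilde{\PP}_{\min}$-restricted game. arXiv:2008.08410.

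\bibitem[van den Nouweland and Borm(1991)]{NB}
van den Nouweland, A. and Borm, P. (1991). On the convexity of communication games. \emph{International Journal of Game Theory}, 19:421--430.

\end{thebibliography}

\end{document}
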